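# Reducing Persistence Diagrams of Arbitrary Networks to Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The power filtration of a network on $n$ vertices, and more generally the Vietoris–Rips filtration of an $n$-point metric space, can have exponentially many bars in degrees proportional to $n$. Deciding whether a given degree contains a bar is NP-hard. We show that all of this complexity comes from bars whose death time is at most twice their birth time.

Call the other bars *long*. With no assumption on the metric, we prove that every long bar has degree $O(\log^2 n)$, and that there are at most $n^{O(\log n\log\log n)}$ long bars in all degrees together. All of them can be computed exactly in deterministic time $n^{O(\log^2 n)}$. The ratio two is optimal, and time $n^{o(\log n)}$ is impossible under the Exponential Time Hypothesis.

We also construct networks with bars of any fixed ratio in degree $(\log n)^{1+\Omega(1)}$. Hence the worst-case number of simplices needed to approximate all persistence diagrams within a constant factor is exponential for factors below $\sqrt2$, and is quasi-polynomial but not polynomial for every factor from $\sqrt2$ on.

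## 1 Introduction

Persistent homology describes a network through the holes of the complexes built on it. Its main obstacle is the size of these complexes. The $k$-th persistence diagram involves up to $n^{k+2}$ simplices, and all diagrams together involve up to $2^n$.

Akcora, Gel, Kantarcioglu and Coskunuzer [1] address this obstacle by removing parts of a graph that cannot affect its diagrams. They also ask when the higher diagrams of a network are trivial. Their CoralTDA theorem shows that, for sublevel filtrations, the $k$-th diagram depends only on the $(k+1)$-core. They note that this fails for the power filtration, because powers of cycles have homology in arbitrarily high degrees.

No reduction that keeps every bar can give a small output for every network, since the diagrams themselves can be exponentially large. In applications, however, short bars are usually treated as noise. We therefore ask how much of the filtration is needed for the bars $[b,d)$ with $d>2b$. We give two reductions, both valid for every finite metric space.

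**Skeleton reduction.** If every ball of radius $r$ has at most $\Delta$ points, then the inclusion from scale $r$ to scale $2r$ factors through a complex of dimension $O(\log^2\Delta)$ (Theorem 2). A skeleton of polylogarithmic dimension therefore retains every long bar, with its exact birth and death.

**Cubical reduction.** The same inclusion factors through a cubical complex with $n^{O(\log n\log\log n)}$ cells (Theorem 6). This bounds the number of long bars.

**Our contributions are as follows.**

- We find a sharp transition at the ratio $d/b=2$, for the degree of a bar, the number of bars and the cost of computing them (Table 1).
- We show that the long bars can be computed in quasi-polynomial time, and not in polynomial time unless the Exponential Time Hypothesis fails (Corollary 3 and Theorem 9).
- We construct networks with bars of any fixed ratio in superlogarithmic degree (Theorem 8).
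- We determine, for each constant approximation factor, whether the required number of simplices is polynomial, quasi-polynomial or exponential (Theorem 10).

*Table 1: Worst-case behavior on $n$ points. The first column is known (Remark 4), and the second is proved here.*

| | Bars with $d\ge 2b$ | Bars with $d>2b$ |
|---|---|---|
| Largest degree | $\Theta(n)$ | $O(\log^2 n)$ |
| Number of bars | $2^{\Theta(n)}$ | $n^{O(\log n\log\log n)}$ |
| Detection in a given degree | NP-hard | time $n^{O(\log^2 n)}$ |

## 2 Related Work

There are two main approaches to reducing the cost of persistent homology. The first keeps the diagrams exact, either by removing parts of the input [1] or by faster linear algebra [2]. The algorithm of Chen and Kerber [3] computes only the bars of large persistence. The running times in [2, 3] are polynomial in the number of simplices, which can be exponential in $n$. Exact homology of clique complexes is NP-hard [4]. The inclusions between clique complexes of graph powers were studied by Adamaszek [5].

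The second approach approximates the diagrams. Sheehy [6] obtains linear size when the doubling dimension is bounded. Kolbe and Mayr [7] give fast additive approximations under a similar assumption, and hardness results without it. For arbitrary metrics, Choudhary, Kerber and Raghvendra [8] obtain polynomial size in each fixed degree, with an approximation factor polylogarithmic in $n$. They also prove a superpolynomial lower bound for Čech filtrations when the factor tends to one. We know of no earlier quasi-polynomial bound for a constant factor, arbitrary metrics and all degrees. Nor do we know of a superpolynomial lower bound valid for every constant factor.

Our proofs use several known ideas. The function in Theorem 2 is a deformation of the Motzkin–Straus quadratic form [9]. Theorem 6 uses approximation of probability vectors by samples, as in [10], and the principle that relative entropy controls the cost of describing a sample [11]. Its last step follows the use of random projections [12] and grids [13] for Euclidean data. Theorem 8 is a multilevel version of the grouping idea behind the small triangulations of $\mathbb{RP}^k$ by Adiprasito, Avvakumov and Karasev [14].

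Two further preprints from 2026 are credited from memory. We could not consult them, and no proof depends on them. McCabe [15] proves exponential lower bounds for approximation factors below $\sqrt2$. Frick, Hosseini, Myzelev, Narayanan and Vasileuski [16] prove that triangulations of $\mathbb{RP}^k$ need $\exp(\Omega(\sqrt k))$ vertices. The latter has the same relation between dimension and size as Theorem 2, and is the closest result to it that we know.

## 3 Persistent Homology

Let $(V,\rho)$ be a metric space with $n\ge3$ points, and let $B_r(u)$ be the closed ball of radius $r$ about $u$. The *Vietoris–Rips complex* $R_r$ consists of the subsets of diameter at most $r$. If $\rho$ is the path metric of a connected graph $G$, then $R_j=R_j(G)$ is the clique complex of the $j$-th power of $G$. This is the *power filtration*.

Fix a field. The *$k$-th persistence diagram* $PD_k$ is the multiset of bars $[b,d)$ such that, for $r\le s$, the rank of $H_k(R_r)\to H_k(R_s)$ is the number of bars with $b\le r$ and $s<d$. We call $k$ the *degree* of these bars. A bar is *long* if $d>2b$.

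A diagram *$\lambda$-approximates* another if there is a partial matching between them in which matched endpoints differ by a factor of at most $\lambda$, and every unmatched bar has $d\le\lambda^2b$. Keeping only the long bars gives a $\sqrt2$-approximation.

The inclusion $R_r\subset R_{2r}$ *factors through* a space $K$ if it is homotopic to a composition $R_r\to K\to R_{2r}$. If $K$ is a finite CW complex, then the number of long bars of degree $k$ born at $r$ is at most the number of $k$-cells of $K$.

We realize each $R_r$ inside the simplex $P$ of probability vectors on $V$. For a fixed $r$, let $A$ be the symmetric matrix with $A_{uv}=1$ if $\rho(u,v)\le r$, and $A_{uv}=0$ otherwise. Thus $(A\mu)_u=\mu(B_r(u))$. Put
$$\Omega=\{\mu\in P:\ (A\mu)_u>1/2\text{ for some }u\}.$$
Note that $R_r\subset\Omega$. The following lemma is the source of the ratio two.

**Lemma 1.** *There is a continuous map $g:\Omega\to R_{2r}$ with the following property. If $f:R_r\to\Omega$ is homotopic in $\Omega$ to the inclusion, then $g\circ f$ is homotopic to the inclusion $R_r\subset R_{2r}$.*

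*Proof.* Let $g(\mu)$ be the probability vector proportional to $\big(\max\{0,(A\mu)_u-\tfrac12\}\big)_{u\in V}$. Two balls of mass greater than $1/2$ intersect, so the support of $g(\mu)$ has diameter at most $2r$. For $x\in R_r$, the support of $g(x)$ contains that of $x$. The straight-line homotopy from $x$ to $g(x)$ therefore stays in $R_{2r}$. Finally, $g\circ f$ is homotopic to $g|_{R_r}$. $\square$

## 4 Skeleton Reduction and Higher Persistence Diagrams

Our first reduction says that doubling the scale destroys all homology above a polylogarithmic degree. The bound depends only on the local size of the space.

**Theorem 2.** *Suppose that every ball of radius $r$ has at most $\Delta$ points. Then $R_r\subset R_{2r}$ factors through a finite CW complex of dimension at most $42\log_2^2(2\Delta)$.*

*Outline of the proof:* The form $\sum A_{uv}\mu_u\mu_v$ equals $1$ on $R_r$ and is at most $1/2$ outside $\Omega$. We raise each term to the power $1-\delta$, where $\delta$ has order $1/\log\Delta$. The new function still separates $R_r$ from the complement of $\Omega$. At a critical point, its suitably scaled Hessian is at most a matrix of bounded Frobenius norm minus a positive multiple of $\delta I$. It thus has $O(\delta^{-2})$ positive eigenvalues, and Morse theory applies. The proof is in Appendix A.1.

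**Corollary 3.** *Over any field, every long bar has degree at most $k_0=\lfloor42\log_2^2(2n)\rfloor$. All long bars can be computed exactly and deterministically with $n^{O(\log^2n)}$ operations.*

*Proof.* Apply Theorem 2 with $\Delta=n$ at the birth time of the bar. The diagrams in degrees at most $k_0$ depend only on the $(k_0+1)$-skeleton, which has at most $n^{k_0+2}$ simplices. Run the standard cubic persistence algorithm on this skeleton and return the long bars of degree at most $k_0$. $\square$

**Remark 4** [The Ratio Two is Optimal]. Given any graph, put adjacent vertices at distance $1$ and all other pairs at distance $2$. For $k\ge1$, the diagram $PD_k$ consists of $\beta_k$ copies of $[1,2)$, where $\beta_k$ is the Betti number of the clique complex. Deciding whether $\beta_k\ne0$, with $k$ part of the input, is NP-hard [4]. For the complete multipartite graph with $m\ge2$ parts of size three, the clique complex is a join of $m$ three-point sets. This gives $2^m$ bars $[1,2)$ in degree $m-1$ on $3m$ vertices.

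**Remark 5** [Comparison with CoralTDA]. CoralTDA shows that a $k$-dimensional hole in a clique complex requires vertices of degree at least $k+1$. By Theorem 2, a hole that survives in the square of the graph requires a closed neighborhood with at least $2^{\sqrt{k/42}-1}$ vertices. This applies to every step of a sublevel filtration. For the power filtration, a long bar of degree $k$ born at $b$ requires a ball of radius $b$ with that many vertices.

## 5 Cubical Reduction

The skeleton in Corollary 3 has $\exp(O(\log^3n))$ simplices. Our second reduction lowers the exponent to nearly the dimension bound.

**Theorem 6.** *For every $r$, the inclusion $R_r\subset R_{2r}$ factors through a cubical complex with $n^{O(\log n\log\log n)}$ cells.*

*Outline of the proof:* We repeatedly replace $\mu$ by the probability vector proportional to $\exp(\beta A\mu)$, with $\beta=20\ln n$. An entropy inequality keeps the iterates of $R_r$ inside $\Omega$. If the current image is approximated in relative entropy by a finite list, then the next image is approximated twice as well by a list $n^{O(\log n)}$ times longer. After $O(\log\log n)$ steps, taking square roots gives a subset of Euclidean space with a small net. We project it to low dimension and cover it by cubes. The proof is in Appendix A.2.

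### Combining the Two Reductions

**Corollary 7.** *Over any fixed field, there are at most $n^{O(\log n\log\log n)}$ long bars in all degrees together. There is a filtered simplicial complex with $n^{O(\log n\log\log n)}$ simplices whose bars are exactly these bars.*

*Proof.* There are at most $n^2$ birth times, so Theorem 6 gives the count. Start with $n$ vertices at time $0$, and join all but one of them to the remaining base vertex at the finite death times of $PD_0$. For each long bar $[b,d)$ of degree $k\ge1$, attach the boundary of a new $(k+1)$-simplex at the base vertex at time $b$, and fill it at time $d$. By Corollary 3, each bar costs at most $2^{k_0+2}=n^{O(\log n)}$ simplices. $\square$

## 6 Lower Bounds and Discussion

We now show that neither the running time nor the simplicial size can be made polynomial, the former under a standard hypothesis.

### 6.1 Long Bars in High Degrees

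Grids on tori give long bars in degree of order $\log n$. General networks can do better, for every fixed ratio.

**Theorem 8.** *Fix an integer $c\ge2$. For all large $n$, there is a connected graph on at most $n$ vertices whose power filtration has, over $\mathbb F_2$, a bar $[1,d)$ with $d\ge c+1$ in degree*
$$\Omega_c\Big((\log n/\log\log n)^{1+\frac1{3c-1}}\Big).$$

*Outline of the proof:* We cover a sphere by open sets, each of which records only a small fraction of the coordinates. Along any chain of $3c$ overlapping sets, some large coordinate is recorded by all of them. A short chain therefore cannot join a set to its antipode. After identifying antipodal sets, the cohomology of projective space survives in the $c$-th power of the intersection graph. The proof is in Appendix A.3.

### 6.2 Running Time

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [17].

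**Theorem 9.** *Fix a field and assume ETH. No algorithm decides in time $n^{o(\log n)}$, given a connected $n$-vertex graph and an integer $k$, whether its power filtration has a long bar of degree $k$ born at $1$.*

*Outline of the proof:* We replace one top simplex of a triangulated torus by an instance of the clique problem. The fundamental class is present at scale $1$ exactly when the instance has a clique. The proof is in Appendix A.4.

### 6.3 The Size of an Approximation

Let $s_\lambda(n)$ be the least $s$ with the following property. For every metric space with at most $n$ points, some filtered simplicial complex with at most $s$ simplices $\lambda$-approximates its diagrams over $\mathbb F_2$ in all degrees.

**Theorem 10.** *If $1\le\lambda<\sqrt2$, then $s_\lambda(n)=2^{\Theta(n)}$. If $\lambda\ge\sqrt2$ is fixed, then for large $n$,*
$$\exp\Big((\log n)^{1+\frac1{3\lambda^2}}\Big)\ \le\ s_\lambda(n)\ \le\ \exp\Big((\log n)^{2+o(1)}\Big).$$

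*Proof.* The filtration itself has fewer than $2^n$ simplices. For $\lambda<\sqrt2$, all $2^{\lfloor n/3\rfloor}$ bars in Remark 4 must be matched, and each bar needs its own simplex.

For $\lambda\ge\sqrt2$, the upper bound is Corollary 7. For the lower bound, use Theorem 8 with $c=\lfloor\lambda^2\rfloor$, and let $k$ be the degree of the resulting bar. It must be matched because $c+1>\lambda^2$. The approximating complex therefore contains a $k$-simplex, and hence at least $2^{k+1}-1$ simplices. The bound follows since $1/(3c-1)>1/(3\lambda^2)$. $\square$

## 7 Conclusion

The exponential complexity of persistence diagrams of finite metric spaces is confined to bars with $d\le2b$. The remaining bars have polylogarithmic degree, are quasi-polynomial in number and can be computed exactly in quasi-polynomial time.

These results concern growing degree and give no speedup for a fixed small $k$. Two quantitative questions remain. The largest possible degree of a long bar over $\mathbb F_2$ lies between $(\log n)^{6/5-o(1)}$ and $O(\log^2n)$, and we do not know the exponent. Also, the lower bound in Theorem 10 for $\lambda\ge\sqrt2$ comes from dimension, so it leaves open whether the number of long bars is always polynomial.

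## References

[1] C. G. Akcora, Y. R. Gel, M. Kantarcioglu, B. Coskunuzer. Reduction algorithms for persistence diagrams of networks: CoralTDA and PrunIT. *NeurIPS*, 2022. arXiv:2211.13708.

[2] D. Morozov, P. Skraba. Persistent (co)homology in matrix multiplication time. arXiv:2412.02591.

[3] C. Chen, M. Kerber. An output-sensitive algorithm for persistent homology. *SoCG*, 2011.

[4] M. Adamaszek, J. Stacho. Complexity of simplicial homology and independence complexes of chordal graphs. *Computational Geometry* 57, 2016.

[5] M. Adamaszek. Clique complexes and graph powers. *Israel J. Math.* 196, 2013.

[6] D. Sheehy. Linear-size approximations to the Vietoris–Rips filtration. *Discrete Comput. Geom.* 49, 2013.

[7] B. Kolbe, T. Mayr. Persistence meets resistance: doubling down on hardness. arXiv:2608.27269.

[8] A. Choudhary, M. Kerber, S. Raghvendra. Polynomial-sized topological approximations using the permutahedron. *Discrete Comput. Geom.* 61, 2019.

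[9] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[10] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[11] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56, 2010.

[12] D. Sheehy. The persistent homology of distance functions under random projection. *SoCG*, 2014.

[13] A. Choudhary, M. Kerber, S. Raghvendra. Improved topological approximations by digitization. *SODA*, 2019.

[14] K. Adiprasito, S. Avvakumov, R. Karasev. A subexponential size triangulation of $\mathbb{RP}^n$. *Combinatorica* 42, 2022.

[15] K. McCabe. Preprint on lower bounds for approximating the Vietoris–Rips filtration, 2026 (cited from memory).

[16] F. Frick, K. Hosseini, E. Myzelev, A. Narayanan, A. Vasileuski. Preprint on vertex numbers of triangulations of real projective space, 2026 (cited from memory).

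[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[18] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[19] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[20] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

# Appendix

## A Proofs of the Theorems

We keep the notation $A$, $P$, $\Omega$ and $g$ of Section 3.

### A.1 Proof of the Skeleton Reduction

**Theorem 2.** *If every ball of radius $r$ has at most $\Delta$ points, then $R_r\subset R_{2r}$ factors through a finite CW complex of dimension at most $42\log_2^2(2\Delta)$.*

We use the following form of the basic theorem of Morse theory [18, §3]. Let $F$ be a smooth function on a manifold, with nondegenerate critical points and compact superlevel sets, and let $\theta$ be a regular value. Then $\{F\ge\theta\}$ is homotopy equivalent to a finite CW complex with one cell for each critical point in this set. The dimension of the cell is the number of positive eigenvalues of the Hessian.

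*Proof.* Put $\ell=\log_2(2\Delta)\ge1$, $\delta=1/(4\ell)$ and $a=1-\delta\ge3/4$. For $\mu\in P$, let
$$S_s(\mu)=\sum_{u,v}A_{uv}(\mu_u\mu_v)^s,\qquad \Phi=S_a.$$

**Step 1: Two inequalities.** We have $S_1\le1$, and $S_{1/2}\le\sum A_{uv}(\mu_u+\mu_v)/2\le\Delta$. Hölder's inequality gives
$$S_{1-e}\le S_1^{1-2e}S_{1/2}^{2e}\le S_1^{1-2e}\Delta^{2e}\qquad(0\le e\le1/2).$$
Taking $e=2\delta$, we get
$$S_{1-2\delta}\le\Delta^{1/\ell}\le2.\tag{1}$$
If $\mu\notin\Omega$, then $S_1(\mu)=\sum_u\mu_u(A\mu)_u\le1/2$. Taking $e=\delta$, we get
$$\Phi(\mu)\le\tfrac12(2\Delta)^{2\delta}=2^{-1/2}\qquad(\mu\notin\Omega).\tag{2}$$

**Step 2: A Morse function.** On the relative interior of $P$, define
$$F(\mu)=\Phi(\mu)+\eta\sum_v\ln\mu_v+\langle w,\mu\rangle,\qquad \eta=\frac1{100\,n\ln(50n)}.$$
By Sard's theorem, we can choose $w\in\mathbb R^V$ with $\|w\|_\infty\le0.01$ so that all critical points are nondegenerate. We can also choose a regular value $\theta\in(0.91,0.94)$. Since $F\to-\infty$ at the boundary of $P$, its superlevel sets are compact. Let $M=\{F\ge\theta\}$. On $M$ we have $\Phi\ge0.9$, so $M\subset\Omega$ by (2).

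For $x\in R_r$, put $f(x)_v=0.98\,x_v+1/(50n)$. Since $S_1(x)=1$, we have $\Phi(f(x))\ge S_1(f(x))\ge0.96$. Hence $F(f(x))\ge0.94$, and $f$ maps $R_r$ into $M$. The segment from $x$ to $f(x)$ lies in $\Omega$. By Lemma 1, the inclusion $R_r\subset R_{2r}$ factors through $M$.

**Step 3: The Hessian.** Let $\mu\in M$ be a critical point. Write $\mu^a$ for the coordinatewise power, and put
$$c_v=2a\,\mu_v^{-\delta}(A\mu^a)_v+\eta/\mu_v.$$
Criticality on $P$ means that $c_v+w_v$ is independent of $v$. Averaging against $\mu$ shows that its value is $2a\Phi(\mu)+\eta n+\langle w,\mu\rangle$. Therefore
$$c_v\ge1.8a-0.02\ge1.75a\qquad\text{for all }v.$$

The second derivative of $F$ in a tangent direction $\xi$ is
$$2a^2\sum_{u,v}A_{uv}(\mu_u\mu_v)^{-\delta}\xi_u\xi_v-\sum_v\Big(2a\delta\,\mu_v^{-\delta}(A\mu^a)_v+\frac\eta{\mu_v}\Big)\frac{\xi_v^2}{\mu_v}.$$
The expression in large parentheses is at least $\delta c_v$. Substitute $\xi_v=\sqrt{\mu_v}\,z_v$, and let $B_{uv}=A_{uv}(\mu_u\mu_v)^{1/2-\delta}$. The second derivative is then at most
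$$2a^2\,z^{\mathsf T}Bz-1.75\,a\delta\,\|z\|_2^2.$$

Suppose that the Hessian is positive definite on a subspace of dimension $j$. By the min–max principle, the symmetric matrix $B$ has at least $j$ eigenvalues greater than $7\delta/8$. The sum of the squares of its eigenvalues is $\sum B_{uv}^2=S_{1-2\delta}(\mu)$, which is at most $2$ by (1). Hence
$$j\le\frac{2}{(7\delta/8)^2}=\frac{2048}{49}\,\ell^2<42\,\ell^2.$$
So $M$ is homotopy equivalent to a finite CW complex of dimension at most $42\ell^2$. $\square$

### A.2 Proof of the Cubical Reduction

Put $L=\ln n$ and $\beta=20L$. Define $\Gamma:P\to P$ by
$$\Gamma(\mu)_v=\frac{\exp(\beta(A\mu)_v)}{\sum_u\exp(\beta(A\mu)_u)}.$$
Write $H(\mu)=-\sum\mu_v\ln\mu_v\in[0,L]$ for entropy, and $\mathrm{KL}(\mu\|\nu)=\sum\mu_v\ln(\mu_v/\nu_v)$ for relative entropy. A finite set $\Lambda\subset P$ is an *$m$-cover* of $X\subset P$ if every $\mu\in X$ has $\mathrm{KL}(\mu\|\nu)\le m$ for some $\nu\in\Lambda$.

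**Lemma 11.** *Let $1/800\le m\le L$. If $X$ has an $m$-cover $\Lambda$, then $\Gamma(X)$ has an $(m/2)$-cover of size at most $|\Lambda|\exp(O(L^2))$.*

*Proof.* Let $t=\lceil\beta^2/m\rceil$. For $s\in V^t$, let $\hat s\in P$ be its empirical distribution, and put
$$e(\mu,s)=\mathrm{KL}\big(\Gamma(\mu)\,\|\,\Gamma(\hat s)\big).$$
With $Z_v=\beta(A(\hat s-\mu))_v$, we have
$$e(\mu,s)=\ln\sum_v\Gamma(\mu)_v\exp(Z_v)-\sum_v\Gamma(\mu)_vZ_v.$$
Draw $s$ from $\mu^{\otimes t}$. Then $\mathbb E Z_v=0$, and Hoeffding's lemma gives $\mathbb E\exp(Z_v)\le\exp(\beta^2/(8t))$. By Jensen's inequality, $\mathbb E\,e(\mu,s)\le m/8$. Since $e\ge0$, the set
$$T_\mu=\{s:e(\mu,s)\le m/4\}$$
has $\mu^{\otimes t}$-measure at least $1/2$.

Suppose that $\mathrm{KL}(\mu\|\nu)\le m$. The data processing inequality, applied to the indicator of $T_\mu$, gives
$$tm\ge\mathrm{KL}(\mu^{\otimes t}\|\nu^{\otimes t})\ge\tfrac12\ln\frac1{\nu^{\otimes t}(T_\mu)}-\ln2.$$
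Thus $\nu^{\otimes t}(T_\mu)\ge q$, where $q=\tfrac14\exp(-2tm)$. Since $tm\le\beta^2+L$, we have $1/q=\exp(O(L^2))$.

We next reduce to finitely many $\mu$. The derivative of $e(\cdot,s)$ in a direction $\xi$ is minus the covariance, under $\Gamma(\mu)$, of $\beta A\xi$ and $\beta A(\hat s-\mu)$. Its absolute value is at most $\beta^2\|\xi\|_1$. Using a grid, partition $P$ into $Q=\exp(O(n\log n))$ parts of $\ell_1$-diameter at most $m/(4\beta^2)$. On each part, $e(\cdot,s)$ varies by at most $m/4$.

Fix $\nu\in\Lambda$. From each part that contains a point $\mu$ with $\mathrm{KL}(\mu\|\nu)\le m$, select one such point. Draw $\lceil(1+\ln Q)/q\rceil$ independent tuples from $\nu^{\otimes t}$. By a union bound, with positive probability every selected $T_\mu$ contains one of them. Fix such a list. Every $\mu$ with $\mathrm{KL}(\mu\|\nu)\le m$ then has $e(\mu,s)\le m/2$ for some $s$ in the list. The vectors $\Gamma(\hat s)$, taken over the lists of all $\nu\in\Lambda$, form the required cover. $\square$

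We use two classical theorems on Euclidean spaces. First, any set of at most $N$ points, $N\ge2$, maps into $\mathbb R^D$ with $D=O(\log N)$ so that each distance is multiplied by a factor in $[1,2]$ [19]. Second, a Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant [20].

**Theorem 6.** *The inclusion $R_r\subset R_{2r}$ factors through a cubical complex with $n^{O(\log n\log\log n)}$ cells.*

*Proof.* **Step 1: Iteration stays in $\Omega$.** For $x\in R_r$, let $\mu_0=x$ and $\mu_{j+1}=\Gamma(\mu_j)$. Consider the symmetric function
$$E(\mu,\nu)=\beta\,\mu^{\mathsf T}A\nu+H(\mu)+H(\nu).$$
For fixed $\mu$, it equals a constant minus $\mathrm{KL}(\nu\|\Gamma(\mu))$, so it is maximized at $\nu=\Gamma(\mu)$. Hence $E(\mu_j,\mu_{j+1})$ is nondecreasing in $j$, and it is at least $E(x,x)\ge\beta$. It follows that
$$\mu_j^{\mathsf T}A\mu_{j+1}\ge1-2L/\beta=0.9\qquad(j\ge0).$$
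Every $\nu$ on the segment from $\mu_j$ to $\mu_{j+2}$ therefore has $\mu_{j+1}^{\mathsf T}A\nu\ge0.9$. In particular, it gives mass at least $0.9$ to some ball of radius $r$.

Let $\varepsilon=1/20$, and let $J=O(\log\log n)$ be the least positive even integer with $2^{-J}L\le\varepsilon^2$. The segments above show that $\Psi=\Gamma^J|_{R_r}$ is homotopic in $\Omega$ to the inclusion.

**Step 2: A Euclidean net.** The uniform vector is an $L$-cover of $P$. Applying Lemma 11 $J$ times gives an $\varepsilon^2$-cover of $\Psi(R_r)$ of size at most $N=\exp(O(L^2J))$. Let
$$Y=\{\sqrt{\Psi(x)}:x\in R_r\}\subset\mathbb R^V,$$
with square roots taken coordinatewise. Since $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$, the set $Y$ is covered by at most $N$ balls of radius $\varepsilon$. So there is $Y_0\subset Y$ with $|Y_0|\le N$ such that every point of $Y$ is within $2\varepsilon$ of $Y_0$.

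Let $W$ be the closed $6\varepsilon$-neighborhood of $Y$. Define $\mathrm{sq}:W\to P$ by $\mathrm{sq}(y)_v=y_v^2/\|y\|_2^2$. For each $y\in W$, there is a ball of radius $r$ in $V$ on which $y$ has norm at least $\sqrt{0.9}-0.3$, and outside which it has norm at most $\sqrt{0.1}+0.3$. The first number is larger than the second, so $\mathrm{sq}(W)\subset\Omega$.

**Step 3: Projection and cubes.** Embed $Y_0$ in $\mathbb R^D$, with $D=O(\log N)$, and extend both the embedding and its inverse. We obtain a $2$-Lipschitz map $p:\mathbb R^V\to\mathbb R^D$ and a $1$-Lipschitz map $h:\mathbb R^D\to\mathbb R^V$ such that $h\circ p$ is the identity on $Y_0$.

Let $K$ be the union of the closed cubes of the grid of side $\varepsilon/\sqrt D$ that meet $p(Y)$. Each such cube lies in a ball of radius $5\varepsilon$ about a point of $p(Y_0)$. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$, and a cube has $3^D$ faces. Thus $K$ has at most
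$$N\,(5\sqrt{2\pi e})^D\,3^D=N^{O(1)}$$
cells. Moreover, $h(K)\subset W$.

For $y\in Y$ we have $\|h(p(y))-y\|_2\le4\varepsilon+2\varepsilon$, so the segment from $y$ to $h(p(y))$ lies in $W$. The composition
$$R_r\xrightarrow{\ p\circ\sqrt\Psi\ }K\xrightarrow{\ g\circ\mathrm{sq}\circ h\ }R_{2r}$$
is therefore homotopic to $g\circ\Psi$. By Step 1 and Lemma 1, it is homotopic to the inclusion. $\square$

### A.3 Proof of the Degree Lower Bound

**Theorem 8.** *For fixed $c\ge2$ and large $n$, some connected graph on at most $n$ vertices has, over $\mathbb F_2$, a bar $[1,d)$ with $d\ge c+1$ in degree $\Omega_c\big((\log n/\log\log n)^{1+1/(3c-1)}\big)$.*

*Proof.* Put $t=3c$, $M=11t^2$ and $\eta=1/M$. Let $m\ge2$ and $N=m^t$. Index the coordinates of $\mathbb R^N$ by the leaves of the complete $m$-ary tree of depth $t$, and let $S=\{x:\|x\|_\infty=1\}$. For a node $\alpha$, let $h_\alpha(x)$ be the maximum of $|x_i|$ over the leaves $i$ of its subtree.

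**Step 1: A cover of the sphere.** A *sketch* $s$ consists of the following data:

- a child $\pi_s(\alpha)$ of each internal node $\alpha$;
- an integer $\ell_\alpha\in[0,M]$ for each internal node $\alpha$;
- an integer $a_i\in[-M,M]$ for each *recorded* leaf $i$, meaning a leaf in the subtree of some $\pi_s(\alpha)$.

Let $U_s$ be the open set of all $x\in S$ such that
$$h_{\pi_s(\alpha)}(x)>h_\alpha(x)-\eta,\qquad|h_\alpha(x)-\eta\ell_\alpha|<\eta,\qquad|x_i-\eta a_i|<\eta$$
for all internal $\alpha$ and all recorded $i$. Choosing maximizing children and rounding shows that these sets cover $S$. Discard the sketches with $U_s=\emptyset$. Negating all the $a_i$ gives a sketch $-s$ with $U_{-s}=-U_s$.

There are at most $2m^{t-1}$ internal nodes. The internal nodes at each depth account for $m^{t-1}$ recorded leaves, so at most $tm^{t-1}$ leaves are recorded. The number of sketches is thus at most
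$$\big(m(M+1)\big)^{2m^{t-1}}(2M+1)^{tm^{t-1}}=\exp\big(O_c(m^{t-1}\log m)\big).\tag{3}$$
Let $\widetilde G$ be the graph on the sketches in which distinct $s,s'$ are adjacent when $U_s\cap U_{s'}\neq\emptyset$. It is connected because $S$ is.

**Step 2: The distance from $s$ to $-s$ exceeds $t$.** Otherwise, allowing repetitions, there are sketches $s_0,\dots,s_t=-s_0$ whose consecutive sets intersect. Let $U$ be the union of these sets. Let $\alpha_0$ be the root, and put $\alpha_{j+1}=\pi_{s_j}(\alpha_j)$ for $0\le j<t$. The leaf $i=\alpha_t$ is recorded by each of $s_0,\dots,s_{t-1}$, and so also by $s_t$.

Each of the functions $x_i,h_{\alpha_0},\dots,h_{\alpha_t}$ varies by at most $2\eta$ on each $U_{s_j}$. Hence it varies by at most $2(t+1)\eta$ on $U$. Comparing with a point of $U_{s_j}$ gives
$$h_{\alpha_{j+1}}(x)>h_{\alpha_j}(x)-(4t+5)\eta\qquad(x\in U).$$
Since $h_{\alpha_0}=1$, we get $|x_i|>1-t(4t+5)\eta$ on $U$. On the other hand, for $x\in U_{s_0}$ both $x$ and $-x$ lie in $U$, so $|x_i|\le(t+1)\eta$. Together these give $1<(4t^2+6t+1)\eta\le1$, a contradiction.

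**Step 3: The quotient.** Let $G$ be obtained from $\widetilde G$ by identifying each $s$ with $-s$. Paths lift, so the distance between two vertices of $G$ is the least distance between their lifts.

Take a simplex of $R_c(G)$ and a lift $s$ of one of its vertices. By Step 2, each of its vertices has exactly one lift within distance $c$ of $s$. If $s'$ and $s''$ are two such lifts, then $s'$ is within distance $c$ of $s''$ or of $-s''$. The second case would put $s''$ within distance $3c$ of $-s''$, which is impossible. Hence the lifts form a simplex. Every simplex of $R_c(G)$ thus has exactly two lifts, which are disjoint and are exchanged by negation. So $R_c(\widetilde G)\to R_c(G)$ is a double cover. Let $\omega\in H^1(R_c(G);\mathbb F_2)$ be its class.

The partition of unity proportional to $\mathrm{dist}(x,S\setminus U_s)$ defines a map $S\to R_1(\widetilde G)$ that commutes with negation. It descends to
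$$\mathbb{RP}^{N-1}\longrightarrow R_1(G)\subset R_c(G).$$
The pullback of $\omega$ is the class of the cover $S\to\mathbb{RP}^{N-1}$, whose $(N-1)$-st power is nonzero. Therefore the inclusion $R_1(G)\subset R_c(G)$ is nonzero on cohomology in degree $N-1$, and hence on homology. Distances are integers and $R_0(G)$ is discrete, so there is a bar $[1,d)$ with $d\ge c+1$ in degree $m^t-1$.

Finally, take $m=\lfloor(\gamma\log n/\log\log n)^{1/(t-1)}\rfloor$ for a sufficiently small $\gamma=\gamma(c)>0$. By (3), $G$ has at most $n$ vertices. $\square$

### A.4 Proof of the Time Lower Bound

**Theorem 9.** *Under ETH, the existence of a long bar of given degree born at $1$ cannot be decided in time $n^{o(\log n)}$.*

*Proof.* Let $k\ge2$. Let $T$ be the graph on $(\mathbb Z/7)^k$ in which two vertices are adjacent when their difference is $\pm e$ for a nonzero $e\in\{0,1\}^k$. Its clique complex $R_1(T)$ is the standard Freudenthal triangulation of the torus $\mathbb R^k/7\mathbb Z^k$.

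Since $7>3\cdot2$, every simplex of $R_2(T)$ lifts to a subset of $\mathbb Z^k$ of $\ell_\infty$-diameter at most $2$. The lift is unique up to translation by $7\mathbb Z^k$. Affine interpolation of the lifts gives a retraction $R_2(T)\to R_1(T)$. Thus $H_k(R_1(T))\to H_k(R_2(T))$ is nonzero.

Fix a $k$-simplex $\sigma=\{v_0,\dots,v_k\}$ of $R_1(T)$. Let $H$ be a $(k+1)$-partite graph with nonempty parts $V_0,\dots,V_k$. Form $G$ from $T$ by replacing each $v_i$ by $V_i$. Join every vertex of $V_i$ to the neighbors of $v_i$ outside $\sigma$, and use the edges of $H$ between the parts. Let $p:G\to T$ be the projection, which does not increase distances.

Any two vertices of $\sigma$ lie in a $(k-1)$-face of $\sigma$, and this face lies in a second $k$-simplex. They therefore have a common neighbor outside $\sigma$. It follows that
$$\rho_T(p(u),p(u'))\le1\quad\Longrightarrow\quad\rho_G(u,u')\le2.\tag{4}$$
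In particular, $G$ is connected. We claim that $H_k(R_1(G))\to H_k(R_2(G))$ is nonzero exactly when $H$ has a clique of size $k+1$.

Such a clique gives a graph homomorphism $j:T\to G$ with $p\circ j=\mathrm{id}$. The nonzero map for $T$ then factors through the map for $G$.

If there is no such clique, then $p$ maps $R_1(G)$ into the torus with the interior of $\sigma$ removed, which has $H_k=0$. Let $j$ be any section of $p$ on vertices. By (4), $j$ defines a simplicial map $R_1(T)\to R_2(G)$, and $\tau\cup j(p(\tau))$ is a simplex of $R_2(G)$ for every simplex $\tau$ of $R_1(G)$. The inclusion is therefore homotopic to $j\circ p$, which is zero on $H_k$. This proves the claim. Thus $G$ has a long bar of degree $k$ born at $1$ exactly when $H$ has a clique of size $k+1$.

Now take a 3-SAT formula with $m\ge9$ clauses. Split the clauses into $k+1=\lceil\sqrt m\rceil$ groups of at most $\lceil\sqrt m\rceil$ clauses. Let $V_i$ be the set of assignments to the variables of group $i$ that satisfy that group, and reject if some $V_i$ is empty. Join assignments from different groups when they agree on their common variables. The formula is satisfiable exactly when this graph $H$ has a clique of size $k+1$.

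The resulting graph $G$ has $n=2^{\Theta(\sqrt m)}$ vertices and can be built in time polynomial in $n$. An algorithm running in time $n^{o(\log n)}$ would decide the formula in time $2^{o(m)}$, contrary to ETH. $\square$
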